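# Sequential depth of quantum activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum perceptron stores the inner product $z$ of its inputs and weights as an amplitude of a unitary $U$, and converts it into an amplitude proportional to a polynomial activation function $p(z)$. For degree $d$, the circuit of Maronese, Destri and Prati makes $d$ consecutive calls to $U$ and never calls $U^\dagger$. We ask how many calls must be consecutive if the output amplitude is to be essentially as large as any inverse-free circuit can make it. The methods known to us either take order $d$ rounds or lose a factor that grows with $d$. We show that $O(\log d)$ rounds of parallel calls, and $O(d)$ calls in all, compute every $p$ exactly, with a normalization within any fixed factor $1+\eta$ of the optimum. If an additive error $\eta$ is allowed on real inputs, the worst-case number of rounds for large $d$ is $\Theta(\eta^{-1}(\log\log d)^2)$. For exact computation a classical example gives a lower bound of order $\sqrt{\log d}$, and we leave the gap to $\log d$ open.

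## I. Introduction

A perceptron applies a nonlinear activation function to the inner product of an input vector and a weight vector. In the quantum perceptron of Maronese, Destri and Prati [1], the rescaled inner product $z\in[-1,1]$ is a matrix element of a unitary $U$ that loads the data. A Taylor polynomial $p(z)=\sum_{j\le d}a_jz^j$ of the activation function is then produced, without measurements, as an amplitude $p(z)/\alpha$. The number of samples needed to read the output grows as $\alpha^2$. In Ref. [1] the normalization is $\alpha=2^{d/2}\|a\|_2$, and the loading circuit is run $d$ times in succession.

Two features of this circuit suggest our question. First, it never inverts $U$, so it also applies to data produced by a process that cannot be run backwards. This is a real restriction [2], and it sets the circuit apart from those based on singular value transformation [3]. Second, its intermediate state $(|0\rangle+z|1\rangle)^{\otimes d}$ is a product, so the $d$ calls could be made side by side. How much sequential structure does an inverse-free activation function need, if no amplitude is to be wasted?

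As we shall see, no inverse-free circuit can have $\alpha$ below $\|p\|_\infty=\max_{|z|\le1}|p(z)|$, where $z$ ranges over the complex disc. Earlier constructions fall into two groups. In the first, generalized quantum signal processing [4] attains $\alpha=\|p\|_\infty$ with $d$ consecutive calls.

The second group gives up normalization to save depth. A linear combination of powers [5], the approach behind recent element-wise transforms [6], needs one round. It has $\alpha=\|a\|_1$, which can be of order $\sqrt d\,\|p\|_\infty$. Peller's estimate for power-bounded operators [7], in the formulation of Pisier [8], amounts to two rounds with $\alpha=O(\log d)\|p\|_\infty$. For the related task of trace estimation, parallel quantum signal processing [9] reaches depth $O(d/k)$ with a sampling overhead $\mathrm{poly}(d)\,2^{O(k)}$.

Here we obtain nearly optimal normalization and logarithmic depth together (Theorem 1). The construction treats $p$ as a linear filter and compares the energies that can be extracted from it in $1,2,4,\dots$ time steps. We then determine, up to absolute constants, the number of rounds needed to approximate an activation function on the real interval (Theorems 2 and 3).

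Section II defines the model. Section III constructs the exact circuit and Section IV the approximate one. Section V proves the lower bounds. Section VI discusses other resources and examples, and Section VII concludes.

## II. Definitions and general strategy

Let $U$ be an unknown unitary on one or more qubits, and let $z=\langle0|U|0\rangle$. In the notation of Ref. [1], $U=X^{\otimes n}U_z$. A circuit with *schedule* $\mathbf k=(k_1,\dots,k_r)$ alternates fixed unitaries with $r$ *rounds*. Round $i$ applies $k_i$ controlled-$U$ gates to disjoint sets of qubits. The circuit *computes $f$ with error $\eta$* if its amplitude from $|0\cdots0\rangle$ to $|0\cdots0\rangle$ is within $\eta$ of $f(z)$ for every $U$ with real $z$.

Let $\mathcal A(\mathbf k)$ be the set of scalar polynomials

$$q(z)=A_r\Delta_r(z)A_{r-1}\cdots A_1\Delta_1(z)A_0,\tag{1}$$

where the $A_i$ are rectangular matrices of norm at most one, and $\Delta_i(z)$ is diagonal with entries in $\{1,z,\dots,z^{k_i}\}$. These are the factorizations behind the spaces $X_r(\mathbb N)$ of Ref. [8]. The following Lemma reduces circuits to them.

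**Lemma 1.**

*(a) Every $q\in\mathcal A(\mathbf k)$ is computed exactly by a circuit with schedule $\mathbf k$. Conversely, if a circuit with schedule $\mathbf k$ computes $f$ with error $\eta\ge0$, then some $q\in\mathcal A(\mathbf k)$ satisfies $|q-f|\le\eta$ on $[-1,1]$.*

*(b) The set $\mathcal A(\mathbf k)$ is convex, is closed under $q(z)\mapsto c\,q(\omega z)$ for $|c|\le1=|\omega|$, and can only grow when rounds are inserted. It contains every polynomial of degree at most $\max_ik_i$ with $\|a\|_1\le1$.*

*(c) If $q\in\mathcal A(\mathbf k)$ and $T$ is a Hilbert space operator with $\|T^k\|\le\kappa$ for all $k\ge0$, then $\|q(T)\|\le\kappa^r$.*

**Proof:** (a) Embed each $A_i$ in a unitary acting on a work register and a fresh flag qubit. To apply $\Delta_i$, take $k_i$ fresh registers. If the current basis state of the work register carries the exponent $k$, switch on the first $k$ controls, make the calls, and clear the controls. The amplitude for these registers to remain in $|0\rangle$ is $z^k$.

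Conversely, the amplitude $\phi(U)$ of a circuit is a polynomial in the entries of $U$. Put $P=|0\rangle\langle0|$ and $P_\lambda=P+\lambda(1-P)$, and fix $U$ with real $z$. The function $\phi(P_\lambda UP_\lambda)$ is a polynomial in $\lambda$, and it is within $\eta$ of $f(z)$ for $|\lambda|=1$. Hence so is its value $q(z)=\phi(zP)$ at $\lambda=0$. When $U$ is replaced by $zP$, round $i$ becomes diagonal with entries in $\{0,1,z,\dots,z^{k_i}\}$. Absorbing the zeros into $A_i$ gives Eq. (1).

(b) For $tq+(1-t)q'$, take direct sums of the intermediate factors and weight both end factors by $\sqrt t$ and $\sqrt{1-t}$. The scalars $c$ and the diagonal unitaries $\Delta_i(\omega)$ are absorbed into the $A_i$. An inserted round can use $\Delta_i=1$. The last claim follows by convexity, since $\mathcal A(\mathbf k)$ contains the monomials concerned.

(c) Replace $A_i$ by $A_i\otimes1$ and $z$ by $T$ in Eq. (1). $\square$

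In particular, computing $p/\alpha$ exactly requires $\alpha\ge\|p\|_\infty$ and at least $\deg p$ calls.

We shall use the Fejér means $F_Df=\sum_{j<D}(1-j/D)f_jz^j$ of an analytic function $f=\sum_jf_jz^j$. If $\|f\|_\infty\le1$, then all $|f_j|\le1$, and

$$\|F_Df\|_\infty\le1,\qquad |f(z)-F_Df(z)|\le\sum_j\frac jD|z|^j\le\frac1{D(1-|z|)^2}.\tag{2}$$

For a polynomial $f$, sampling the nonnegative Fejér kernel at roots of unity of order above $D+\deg f$ expresses $F_Df$ as a convex combination of rotations of $f$. Thus $F_D$ maps $\mathcal A(\mathbf k)$ into itself.

The exact circuit is built in three steps. First we realize the polynomial by a feedback network that uses only the powers $z,z^2,z^4,\dots$ and sends a bounded amplitude through each. Next we unroll the feedback. Finally we remove the error caused by unrolling.

## III. Computation of the polynomial in logarithmic depth

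The passage from a kernel identity to a feedback network is due to Agler [10], and its relation to quantum signal processing is developed in Refs. [11, 12]. The forms $V_k$ below are finite-horizon versions of the available storage of Willems [13]. The new ingredient is the dyadic identity (8), whose terms are bounded independently of the degree.

**Lemma 2.** *Let $d\ge2$ and $m=\lceil\log_2d\rceil$. Let $q$ have degree at most $d$ and $\|q\|_\infty\le\gamma<1$. There are vectors of polynomials $g_0,\dots,g_m$ and a constant matrix $M$ with $\|M\|\le1$ such that*

$$M\big(1,\ zg_0(z),\ z^2g_1(z),\dots,z^{2^m}g_m(z)\big)=\big(q(z),\ g_0(z),\dots,g_m(z)\big),\tag{3}$$

*and $\|g_j(z)\|^2\le13/(1-\gamma^2)$ for all $j$ and all $|z|=1$.*

**Proof:** Given a sequence $x=(x_t)_{t\in\mathbb Z}$, let $y_t=\sum_jq_jx_{t-j}$. For finitely supported $x$, Parseval's identity gives $\|y\|_2\le\gamma\|x\|_2$. Define

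$$G_k(x)=\sum_{t=1}^k\big(|y_t|^2-|x_t|^2\big),\qquad V_k(x)=\sup\{G_k(x'):\ x'_t=x_t\text{ for }t\le0\}.$$

Thus $V_k$ is the largest net energy that can be drawn from the filter in $k$ steps, given its past. The Hermitian form $G_k$ depends on $x_{1-d},\dots,x_k$ and is negative definite in $x_1,\dots,x_k$. Hence $V_k$ is a Schur complement of $G_k$, and is a Hermitian form in $x_{1-d},\dots,x_0$. We need three of its properties.

First,

$$0=V_0\le V_1\le V_2\le\cdots\le\sum_{-d<t\le0}|x_t|^2.\tag{4}$$

Monotonicity follows by choosing $x'_{k+1}=0$. For the last bound, set $x'$ to zero outside $(-d,k]$ and apply Parseval's identity. In particular, the limiting form $V_\infty$ exists.

Second, let $(S^kx)_t=x_{t+k}$. Restricting the supremum to sequences that agree with $x$ up to time $k$ gives

$$V_{k+l}(x)\ge G_k(x)+V_l(S^kx),\qquad 0\le l\le\infty.\tag{5}$$

Third, suppose that $|x_t|=1$ and $|y_t|\le1$ for all $t$. Then $G_k(x)\le0$. For $\xi$ supported on $[1,k]$, expanding the squares gives $G_k(x+\xi)\le4\sqrt k\,\|\xi\|_2-(1-\gamma^2)\|\xi\|_2^2$. Therefore

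$$V_k(x)\le\frac{4k}{1-\gamma^2}.\tag{6}$$

We now evaluate these forms on the sequences $x^z_t=z^{-t}$, for which $y_t=q(z)z^{-t}$. Write $V_k(z,w)$ for the polarization of $V_k$ at $(x^z,x^w)$, linear in the first argument. It is a polynomial in $z$ and $\bar w$. Put

$$u=z\bar w,\qquad E=1-q(z)\overline{q(w)},\qquad s_k=1+u+\dots+u^{k-1}.$$

Call a kernel *positive* if it equals $g(w)^\dagger g(z)$ for a vector of polynomials $g$. By Eq. (4), the kernels $V_{k+l}-V_k$ are positive. The difference of the two sides of Eq. (5) is a nonnegative form in $x_{1-d},\dots,x_k$. These coordinates of $z^kx^z$ are polynomials in $z$. Polarizing at $(z^kx^z,w^kx^w)$ therefore shows that

$$Es_k+u^kV_{k+l}-V_l\quad\text{is positive.}\tag{7}$$

Set $H_k=[Es_k+(u^k-1)V_k]/k$ and $n=2^m$. Using $s_{2k}=(1+u^k)s_k$, we find

$$\begin{aligned}
E-H_1&=(1-u)V_1,\\
H_k-H_{2k}&=(1-u^k)L_k,\qquad L_k=\frac{(V_{2k}-V_k)+(Es_k+u^kV_{2k}-V_k)}{2k},\\
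H_n&=(1-u^n)\frac{V_\infty-V_n}{n}+K_*,\qquad K_*=\frac{Es_n+u^nV_\infty-V_\infty}{n}.
\end{aligned}$$

By Eqs. (4) and (7), the kernels $L_k$ and $K_*$ are positive. Adding these identities, with $k=1,2,4,\dots,n/2$ in the second, gives

$$1-q(z)\overline{q(w)}=K_*+\sum_{j=0}^m\big(1-(z\bar w)^{2^j}\big)K_j.\tag{8}$$

Here $K_0=V_1+L_1$, $K_j=L_{2^j}$ for $0<j<m$, and $K_m=(V_\infty-V_n)/n$. All are positive, so we may write $K_j=g_j(w)^\dagger g_j(z)$.

Let $w=z$ lie on the unit circle. Equation (6) gives $V_1\le4/(1-\gamma^2)$ and $L_k\le\frac12+8/(1-\gamma^2)$, while Eq. (4) gives $K_m\le d/n\le1$. This proves the bound on $g_j$.

Finally, Eq. (8) says that the Gram kernel of the input vectors in Eq. (3) exceeds that of the output vectors by the positive kernel $K_*$. Hence Eq. (3) defines a linear contraction on the span of the input vectors. We extend it by zero on the orthogonal complement. $\square$

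Equation (3) would compute $q$ if the vectors $g_j(z)$ were already available. The next step omits them and spreads the resulting error over many repetitions. This is the transducer construction of Belovs, Jeffery and Yolcu [14], including their device of calling expensive oracles less often.

**Lemma 3.** *For $d\ge2$ and every integer $\nu\ge1$, there is a schedule $\mathbf k$ with $\nu\lceil\log_2d\rceil$ rounds and at most $8\nu d$ calls that has the following property. For every $q$ as in Lemma 2, some $\tilde q\in\mathcal A(\mathbf k)$ satisfies*

$$\|q-\tilde q\|_\infty\le\frac9{\sqrt{\nu(1-\gamma^2)}}.$$

**Proof:** Put $R=\nu m$ and $\tau_j=\lceil m2^{(j-m)/2}\rceil$, so that $\sum_{j=0}^m\tau_j\le6m$. For $i=1,\dots,R$ define

$$\big(b_i,(h_{j,i})_j\big)=M\big(1,(z^{2^j}h_{j,i-\tau_j})_j\big),\tag{9}$$

with $h_{j,i}=0$ for $i\le0$. Let $\tilde q=R^{-1}\sum_ib_i$.

To write $\tilde q$ in the form (1), store the $R$ scalar inputs, the outputs $b_i$ and the vectors $h_{j,i}$ in orthogonal subspaces. Start from the uniform unit vector on the inputs. Step $i$ applies $M$ to the components appearing in Eq. (9) and leaves the others unchanged. At the end, take the inner product of the outputs with the uniform unit vector.

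Round $i$ follows step $i$. For each $j$ such that $\tau_j$ divides $i$, it multiplies all waiting vectors $h_{j,\cdot}$ by $z^{2^j}$. Each such vector waits for $\tau_j$ consecutive rounds, so it is multiplied exactly once before it is used. The total number of calls is at most

$$\sum_j\frac{2^jR}{\tau_j}\le\nu2^m\sum_j2^{(j-m)/2}\le8\nu d.$$

Now let $|z|=1$. With the initial values $h_{j,i}=g_j(z)$ for $-\tau_j<i\le0$, Eq. (3) would give $b_i=q(z)$ for every $i$. The difference between the two runs is produced from these initial values by contractions. Hence

$$|q-\tilde q|^2\le\frac1R\sum_i|b_i-q|^2\le\frac1R\sum_j\tau_j\|g_j(z)\|^2\le\frac{78}{\nu(1-\gamma^2)}.\qquad\square$$

The error $q-\tilde q$ has higher degree than $q$, so correcting it repeatedly would make the degree grow. We avoid this by working modulo a fixed power of $z$.

**Lemma 4.** *For $D\ge2$ there is a schedule $\mathbf k'$, with $O(\log D)$ rounds and $O(D)$ calls, such that $e/39\in\mathcal A(\mathbf k')$ for every polynomial $e$ with $\deg e\le D$ and $\|e\|_\infty\le1$.*

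**Proof:** The de la Vallée Poussin mean $W_D=2F_{2D}-F_D$ preserves the coefficients of degree at most $D$ and removes those of degree at least $2D$. It increases the sup norm by a factor of at most 3, and it maps each $\mathcal A(\mathbf k)$ into $3\mathcal A(\mathbf k)$.

Take the schedule $\mathbf k$ of Lemma 3 for degree $4D$. Choose the absolute constant $\nu$ so that the error is at most $1/12$ when $\gamma=1/2$.

Let $e_0=e$. Given $e_i$ with $\|e_i\|_\infty\le2^{-i}$, the polynomial $q_i=2^iW_{2D}e_i/6$ has degree below $4D$ and norm at most $1/2$. Let $\tilde q_i\in\mathcal A(\mathbf k)$ be its approximation, and set $e_{i+1}=6\cdot2^{-i}(q_i-\tilde q_i)$. Then $\|e_{i+1}\|_\infty\le2^{-i-1}$ and

$$e_i\equiv6\cdot2^{-i}\tilde q_i+e_{i+1}\pmod{z^{2D}}.$$

Stop when $2^i\ge2D$. The moduli of the first $2D$ coefficients of $e_i$ then sum to at most one. By Lemma 1(b), $e\equiv h\pmod{z^{2D}}$ for some $h\in13\mathcal A(\mathbf k')$, where $\mathbf k'=(\mathbf k,2D)$. Therefore $e=W_De=W_Dh\in39\mathcal A(\mathbf k')$. $\square$

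**Theorem 1.** *Let $d\ge2$ and $0<\eta\le1$. For every nonzero polynomial $p$ of degree at most $d$, the amplitude*

$$\frac{p(z)}{(1+\eta)\|p\|_\infty}$$

*is computed exactly with $O(\eta^{-3}\log d)$ rounds and $O(\eta^{-3}d)$ calls to $U$, and no call to $U^\dagger$.*

**Proof:** Assume $\|p\|_\infty=1$. Put $\gamma=(1+\eta/2)^{-1}$ and $q=\gamma p$, so that $1-\gamma^2\ge\eta/3$. Lemma 3, with $\nu=O(\eta^{-3})$, gives $\tilde q$ with $\|q-\tilde q\|_\infty\le\eta/120$.

The difference $q-\tilde q$ has degree at most $D=8\nu d$. Apply Lemma 4 to it and concatenate the two schedules into $\mathbf k''$. By convexity, $q\in(1+39\eta/120)\mathcal A(\mathbf k'')$. The claim follows from Lemma 1, since $(1+\eta/2)(1+39\eta/120)\le1+\eta$. $\square$

Together with Lemma 1(c), this gives a stable form of von Neumann's inequality.

**Corollary 1.1.** *There is an absolute constant $C$ such that, if a Hilbert space operator satisfies $\|T^k\|\le1+\varepsilon$ for all $k$, then every $p$ of degree at most $d$ satisfies*

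$$\|p(T)\|\le(1+\eta)(1+\varepsilon)^{C\eta^{-3}\log d}\,\|p\|_\infty\qquad(d\ge2,\ 0<\eta\le1).$$

The factor is bounded for $\varepsilon=O(1/\log d)$. Rescaling $T$ to a contraction gives a bounded factor only for $\varepsilon=O(1/d)$.

## IV. Approximation of activation functions on real inputs

A perceptron evaluates its activation function only at real $z$, and only to finite accuracy. Let $\mathcal R(d,\eta)$ be the least $r$ such that every polynomial with $\deg p\le d$ and $\|p\|_\infty\le1$ can be computed with error $\eta$ in $r$ rounds.

The circuit below first finds the order of magnitude of $1-|z|$ by binary search. It then applies Theorem 1 to a local approximation of much lower degree. Each comparison in the search is an interaction-free measurement in the sense of Kwiat *et al.* [15], so that little amplitude is lost.

**Theorem 2.** *For $d\ge16$ and $0<\eta\le1/4$,*

$$\mathcal R(d,\eta)=O\!\left(\frac{(\log\log d)^2}{\eta}+\frac1{\eta^4}\log\frac{\log\log d}{\eta}\right).$$

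**Proof:** Let $\psi(z)=(\psi_h(z))_h$ be a column vector of the form (1) with $r_1$ rounds. For real $z$ we have $\Delta_i(z)^\dagger=\Delta_i(z)$, so the row $\psi(z)^\dagger$ also has this form. If each polynomial $q_h$ takes $r_2$ rounds, then

$$\psi^\dagger\,\mathrm{diag}(q_h)\,\psi=\sum_h|\psi_h(z)|^2q_h(z)\tag{10}$$

takes $2r_1+r_2$ rounds. The index $h$ will record the outcomes of a sequence of adaptive tests. We refer to the weights $|\psi_h|^2$, whose sum is at most one, as probabilities. Set

$$\varepsilon=\frac{\eta}{20},\quad m=\lceil\log_2d\rceil,\quad L=\lceil\log_2(m+1)\rceil,\quad n=\lceil L/\varepsilon\rceil,\quad B=2n^2,\quad J=\lceil1/\varepsilon\rceil.$$

*The test.* For even $k$ put $\zeta=z^k\in[0,1]$. Let $\Omega$ be the plane rotation by $\pi/2n$. The vector $v(\zeta)=(\mathrm{diag}(1,\zeta)\,\Omega)^n|0\rangle$ takes $n$ rounds and is $n$-Lipschitz in $\zeta$. Moreover,

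$$v(1)=|1\rangle,\qquad v(0)=\cos^n(\pi/2n)\,|0\rangle,\qquad \cos^n(\pi/2n)\ge1-\frac{\pi^2}{8n}.$$

With probability at least $1-5/n$, the outcome is therefore 1 when $\zeta\ge1-n^{-2}$, and 0 when $\zeta\le n^{-2}$.

*The search.* Write $\delta=1-|z|=B^{-s}$, with $s\in[0,\infty]$. For $k=B^i$ we have $1-\zeta\le1/B$ if $s\ge i+1$, and $\zeta\le e^{-B}$ if $s\le i-1$. Thus the test compares $s$ with $i$ whenever $|s-i|\ge1$.

Choose an offset $o\in\{0,\dots,J-1\}$ in uniform superposition, and let $i_t=o+tJ$ for $1\le t\le m$. At most two offsets place a grid point at distance less than one from $s$. For every other offset, $L$ tests find the number $t$ of grid points below $s$, with probability at least $1-5\varepsilon$.

If $t\ge1$, then $\delta\le\varepsilon$. One Hadamard test, with amplitudes $(1\pm z)/2$, then finds the sign $\sigma$ of $z$ with probability at least $1-\varepsilon$. Altogether, the records $h$ with a good offset and correct answers have probability at least $1-8\varepsilon$, and $r_1=Ln+1$.

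*The local approximations.* Put $D=B^{4J+1}$. To each record we assign a polynomial $p_h$, and we bound $|p_h(z)-p(z)|$ when the record is correct.

If $t=0$, take $p_h=F_Dp$. Here $\delta\ge B^{-2J}$, so the error is at most $1/B$ by Eq. (2).

If $t=m$, take the constant $p_h=p(\sigma)$. Here $\delta\le1/(Bd)$, so the error is at most $1/B$ by Bernstein's inequality $\|p'\|_\infty\le d$.

If $0<t<m$, put $K=B^{i_t}$, so that $B^{1-J}\le K\delta\le1/B$. Take

$$p_h(z)=(F_DQ)(z^K),\qquad Q(\zeta)=p\Big(\sigma\Big(1-\frac{1-\zeta}{K}\Big)\Big).$$

The argument of $p$ stays in the unit disc when $\zeta$ does, so $\|Q\|_\infty\le1$. For $\zeta=z^K$ we have

$$\delta/2\le\delta-K\delta^2/2\le(1-\zeta)/K\le\delta.$$

Cauchy's estimate $|p'(x)|\le1/(1-|x|)$ then gives $|Q(\zeta)-p(z)|\le K\delta\le1/B$. Since $1-\zeta\ge B^{-J}$, the Fejér mean adds at most $1/B$ by Eq. (2).

In every case the error is at most $2/B\le\varepsilon$. Also, $p_h$ is a polynomial of degree at most $D$ in a power of $z$, with $\|p_h\|_\infty\le1$. By Theorem 1, $q_h=p_h/(1+\varepsilon)$ takes $r_2=O(\varepsilon^{-3}\log D)=O(\varepsilon^{-4}\log n)$ rounds. The amplitude (10) differs from $p(z)$ by at most $2\varepsilon+2\cdot8\varepsilon<\eta$, and $2r_1+r_2$ has the stated order. $\square$

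## V. Lower bounds on the number of rounds

Both bounds in this Section follow from Lemma 1(c), so they allow any number of calls in each round. The first uses the weights of the ordered search bound of Høyer, Neerbek and Shi [16] to define a nearly orthogonal basis, in the spirit of Kalton and Le Merdy [17]. The square in the result has the same origin as in the bomb query model of Lin and Lin [18].

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $0<\eta\le1/4$ and $d\ge d_0(\eta)$,*

$$\mathcal R(d,\eta)\ge c\,\eta^{-1}(\log\log d)^2.$$

**Proof:** Define $a,b>0$ by $\tanh a=1-\eta/2$ and $a\sinh(\pi b/2)=\pi/4$. Consider the activation function

$$f(z)=\tanh\!\big(a\cos(b\ln(1-z))\big).\tag{11}$$

In the open unit disc, $|\mathrm{Im}\ln(1-z)|<\pi/2$. The argument of $\tanh$ therefore has imaginary part at most $\pi/4$ in modulus, which gives $\|f\|_\infty\le1$.

Let $p=F_df$ and $z_j=1-e^{-\pi j/b}$ for $1\le j\le m$, where now $m=\lfloor\frac b{2\pi}\ln(\eta d/2)\rfloor$. Since $f(z_j)=(-1)^j(1-\eta/2)$, Eq. (2) gives $(-1)^jp(z_j)\ge1-\eta$. If $p$ is computed with error $\eta$ in $r$ rounds, Lemma 1(a) yields an $r$-round polynomial $q$ with

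$$(-1)^j\,\mathrm{Re}\,q(z_j)\ge1-2\eta\qquad(1\le j\le m).\tag{12}$$

Put $\ell=\ln(m/2)$, and take $d$ large enough that $\ell\ge\max(24,\frac12\ln\ln d)$. Let $h=\ell/(24\eta)$, so that $h\ge1/\eta>\pi$. Equip $\mathbb C^m$ with the squared norm

$$\Gamma(x)=h\|x\|_2^2+x^\dagger Ax,\qquad A_{ij}=\frac1{1+|i-j|}=\int_0^1t^{|i-j|}\,dt.$$

The integral representation shows that $A$ is positive semidefinite.

Split $x=x'+x''$, where $x'$ contains the coordinates from some index onwards. The corresponding off-diagonal block of $A$ is, after reordering, a submatrix of the Hilbert matrix. It has norm at most $\pi$, so

$$\Gamma(x)\ge\Gamma(x')-2\pi\|x'\|_2\|x''\|_2+h\|x''\|_2^2\ge\Gamma(x')-\frac{\pi^2}{h}\|x'\|_2^2\ge\Big(1-\frac{\pi^2}{h^2}\Big)\Gamma(x').$$

Let $Z=\mathrm{diag}(z_j)$. The entries of $Z^k$ are nondecreasing and lie in $[0,1]$. Hence $Z^k$ is a convex combination of the maps $x\mapsto x'$ and zero. By Lemma 1(c),

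$$(1-\pi^2/h^2)^r\,\Gamma(q(Z)x)\le\Gamma(x).\tag{13}$$

Take $x_j=(-1)^j$. Each row contributes at most one to $x^\dagger Ax$, because the signs alternate and the entries decrease away from the diagonal. Thus $\Gamma(x)\le m(h+1)$.

The matrix of $\Gamma$ has nonnegative entries, and each row of $A$ sums to at least $\ell$. Equation (12) and the Cauchy–Schwarz inequality against the all-ones vector $\mathbf 1$ give

$$\Gamma(q(Z)x)\ge(1-2\eta)^2\,\Gamma(\mathbf 1)\ge(1-2\eta)^2m(h+\ell).$$

For $\eta\le1/4$ we have $(1-2\eta)^{-2}\le1+12\eta$. Equation (13) and Bernoulli's inequality now give

$$1-\frac{r\pi^2}{h^2}\le\frac{(1+12\eta)(1+\eta)}{1+24\eta}\le\frac{1+16\eta}{1+24\eta}\le1-\eta.$$

Therefore $r\ge\eta h^2/\pi^2=\ell^2/(576\pi^2\eta)$. $\square$

For fixed $\eta$ and large $d$, the first term in Theorem 2 dominates, so the two bounds match.

**Corollary 3.1.** *For $0<\eta\le1/4$ and $d$ sufficiently large in terms of $\eta$,*

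$$\mathcal R(d,\eta)=\Theta\big(\eta^{-1}(\log\log d)^2\big),$$

*with absolute implied constants.*

Exact computation is much more expensive. The next bound is a direct application of the operator of Foguel [19] and the polynomials of Fournier [20]. We include the short argument for completeness.

**Proposition 1.** *There is an absolute constant $c>0$ such that for every $d\ge7$ some polynomial $p$ of degree at most $d$ has the following property. If $p/\alpha$ is computed exactly in $r$ rounds, then $r\alpha\ge c\sqrt{\log d}\,\|p\|_\infty$.*

**Proof:** Let $k_j=2\cdot3^j+1$, and let $m$ be the largest index with $k_m\le d$. Starting from $P_0=0$ and $Q_0=1$, put

$$P_j=P_{j-1}+m^{-1/2}z^{k_j}Q_{j-1},\qquad Q_j=Q_{j-1}-m^{-1/2}z^{-k_j}P_{j-1}.$$

Since $k_j\ge2k_{j-1}$, induction shows that step $j$ adds exponents in $(k_{j-1},k_j]$ to $P$, and exponents in $(-k_j,0)$ to $Q$. Hence $p=P_m$ has coefficient $m^{-1/2}$ at each of $k_1,\dots,k_m$. On the unit circle, $|P_m|^2+|Q_m|^2=(1+1/m)^m\le e$.

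On a space with orthonormal basis $(e_i,f_i)_{i\ge0}$, let $\Lambda=\{3,9,\dots,3^m\}$ and define

$$Te_i=e_{i+1}+r^{-1}\mathbf 1_\Lambda(i)f_i,\qquad Tf_i=f_{i-1},\qquad f_{-1}=0.$$

The entry $\langle f_l|T^k|e_i\rangle$ equals $1/r$ if $i+l+k=2\lambda+1$ for some $\lambda\in\Lambda$ with $i,l\le\lambda$, and vanishes otherwise. Given $i$, such a $\lambda$ lies between $(i+k-1)/2$ and $i+k-1$, so it is unique. The same holds given $l$.

The off-diagonal block of $T^k$ is thus $1/r$ times a partial permutation, and $\|T^k\|\le1+1/r$. By Lemma 1,

$$\frac{\sqrt m}{r}=\langle f_0|p(T)|e_0\rangle\le\alpha(1+1/r)^r\le e\alpha.$$

The claim follows because $\|p\|_\infty\le\sqrt e$ and $m$ is of order $\log d$. $\square$

## VI. Discussion

### A. Sampling error and other resources

With $S$ samples, the readout of Ref. [1] has statistical error of order $\alpha/\sqrt S$. The exact inverse-free constructions compare as follows.

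| Construction | Rounds | Normalization $\alpha$ |
|---|---|---|
| Ref. [1] | $d$ | $2^{d/2}\lVert a\rVert_2$ |
| Linear combination of powers [5] | $1$ | $\lVert a\rVert_1$ |
| Peller's factorization [7, 8] | $2$ | $O(\log d)\lVert p\rVert_\infty$ |
| Generalized signal processing [4] | $d$ | $\lVert p\rVert_\infty$ |
| Theorem 1 | $O(\eta^{-3}\log d)$ | $(1+\eta)\lVert p\rVert_\infty$ |

We have counted only the depth in calls to $U$. The matrices in Theorem 1 have dimension polynomial in $d/\eta$, so the remaining gates have polynomial size, but we do not claim that they have small depth. The construction also uses a fresh register for each call, whereas Ref. [1] reuses a single one.

The lower bounds treat $U$ as a black box whose other entries are arbitrary complex numbers. They are caused entirely by the absence of the inverse. With $U^\dagger$, two rounds approximate any continuous $f$ with $|f|\le1$ on $[-1,1]$. One runs many Hadamard tests in parallel, multiplies the amplitude by $f$ of the resulting estimate, and undoes the tests.

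### B. Examples of activation functions

Lemma 1 settles the four examples of Ref. [1], at any order and any real rescaling of the argument. The Taylor polynomials of the hyperbolic tangent and the sine satisfy $|p(i)|=\|a\|_1$, so one round gives the optimal normalization. For the sigmoid and the swish function, the moduli of the real and imaginary parts of $p(i)$ sum to $\|a\|_1$. One round is then within a factor $\sqrt2$ of the optimum.

This does not extend to arbitrary activation functions. The function (11) changes sign on many scales of $1-z$, and Theorem 3 shows that such oscillation forces the number of rounds to grow, however wide the circuit is.

## VII. Conclusions

An inverse-free quantum perceptron can apply any polynomial activation function exactly, with nearly optimal normalization and a linear number of calls, in logarithmically many rounds. For approximation on real inputs, the optimal number of rounds is of order $\eta^{-1}(\log\log d)^2$. In neither setting does a bounded number of rounds suffice.

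We have not determined the optimal depth for exact computation. At normalization $(1+\eta)\|p\|_\infty$, with $\eta$ fixed, it lies between constant multiples of $\sqrt{\log d}$ and $\log d$.

## References

[1] M. Maronese, C. Destri and E. Prati, Quantum activation functions for quantum neural networks, arXiv:2201.03700.

[2] E. Tang and J. Wright, Amplitude amplification and estimation require inverses, arXiv:2507.23787.

[3] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, Quantum singular value transformation and beyond, arXiv:1806.01838; A. G. Rattew and P. Rebentrost, Non-linear transformations of quantum amplitudes, arXiv:2309.09839.

[4] D. Motlagh and N. Wiebe, Generalized quantum signal processing, *PRX Quantum* **5**, 020368 (2024).

[5] A. M. Childs and N. Wiebe, Hamiltonian simulation using linear combinations of unitary operations, *Quantum Inf. Comput.* **12**, 901 (2012).

[6] Z. M. Rossi and R. Sarkar, Quantum element-wise transforms, arXiv:2606.06456; C. Yang, Y. Li, H. Yao and Z. Fan, Resource-tunable quantum circuit implementation of nonlinear element-wise transformations, arXiv:2609.39295.

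[7] V. V. Peller, Estimates of functions of power bounded operators on Hilbert spaces, *J. Operator Theory* **7**, 341 (1982).

[8] G. Pisier, Multipliers of the Hardy space $H^1$ and power bounded operators, *Colloq. Math.* **88**, 57 (2001).

[9] J. M. Martyn, Z. M. Rossi, K. Z. Cheng, Y. Liu and I. L. Chuang, Parallel quantum signal processing via polynomial factorization, arXiv:2409.19043.

[10] J. Agler, On the representation of certain holomorphic functions defined on a polydisc, *Oper. Theory Adv. Appl.* **48**, 47 (1990).

[11] L. Laneve, An adversary bound for quantum signal processing, arXiv:2506.20484.

[12] G. H. Low, Multivariate quantum signal processing, arXiv:2610.01125.

[13] J. C. Willems, Dissipative dynamical systems, Part I, *Arch. Ration. Mech. Anal.* **45**, 321 (1972).

[14] A. Belovs, S. Jeffery and D. Yolcu, Taming quantum time complexity, arXiv:2311.15873.

[15] P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger and M. A. Kasevich, Interaction-free measurement, *Phys. Rev. Lett.* **74**, 4763 (1995).

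[16] P. Høyer, J. Neerbek and Y. Shi, Quantum complexities of ordered searching, sorting, and element distinctness, *Algorithmica* **34**, 429 (2002).

[17] N. J. Kalton and C. Le Merdy, Solution of a problem of Peller concerning similarity, *J. Operator Theory* **47**, 379 (2002).

[18] C. Y.-Y. Lin and H.-H. Lin, Upper bounds on quantum query complexity inspired by the Elitzur–Vaidman bomb tester, *Theory Comput.* **12**(18), 1 (2016).

[19] S. R. Foguel, A counterexample to a problem of Sz.-Nagy, *Proc. Amer. Math. Soc.* **15**, 788 (1964); see also A. Lebow, A power-bounded operator that is not polynomially bounded, *Michigan Math. J.* **15**, 397 (1968).

[20] J. J. F. Fournier, An interpolation problem for coefficients of $H^\infty$ functions, *Proc. Amer. Math. Soc.* **42**, 402 (1974).
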